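# A Specialization Bound for Rules with Many Right-Hand Sides, Tight to Within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—Smyth and Goodman bounded the J-measure of every specialization of a rule, for one binary right-hand side and an unknown added condition. We extend their result to any number of finite-valued right-hand sides, and to conditions known to depend on a given finite-valued variable. Let $m$ be the total number of right-hand values, and let $B$ be the largest J-measure, averaged over the right-hand sides, that such a condition can achieve. We give an upper bound, computable in polynomial time, which exceeds $B$ by a factor of $O(\log\min\{m,1/B\})$. Bounds based on class counts, mutual information, or maximal correlation can all lose a factor of order $m$. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, the order $\log(1/B)$ is optimal for general tables, and no constant factor is possible even for binary right-hand sides with an unknown condition.

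**Index Terms**—Information theory, J-measure, optimistic estimates, rule induction, semidefinite programming.

## I. A Statement of the Problem

Suppose that a hospital records several hundred diagnoses for each patient, and wants rules that are informative about these diagnoses together. A search algorithm starts from a general rule and adds conditions to it. At each step it must ask how much information a more specialized rule could carry. If the answer is less than that of the rules already found, the branch can be abandoned.

For one binary right-hand side, the theorem of Smyth and Goodman [1, Sec. V] answers this question exactly. The hospital could apply it to each diagnosis and average the results. That calculation, however, lets every diagnosis choose its own condition, while a rule must use one condition for all of them. The result can be too large by a factor proportional to the number of diagnoses. The theorem also makes no use of what is known about the attributes from which the condition will be built.

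We treat both limitations together. Our bound is computable in polynomial time for arbitrary finite alphabets, and always lies within a logarithmic factor of the best possible bound. As in [1], "best possible" refers to arbitrary conditions, which need not be short conjunctions. To our knowledge, no earlier polynomial-time bound has such a guarantee.

Section II reviews earlier work, and Section III defines the quantity to be bounded. Section IV states the bound, and Section V compares it with the alternatives. Section VI shows, under a complexity hypothesis, that a logarithmic loss is unavoidable.

## II. Background on Specialization Bounds

One line of work bounds a rule measure from the class counts of the general rule. Morishita and Sese [2] did this for convex measures, and Hämäläinen [3] for an axiomatically defined family. Nijssen, Guns, and De Raedt [4] also used the records that no specialization can exclude. Nijssen and Kok [5] and Grosskreutz, Rüping, and Wrobel [6] treated several classes, and Zimmermann and De Raedt [7] treated several targets. We will see that the separate counts of the targets cannot give a logarithmic guarantee, however they are processed.

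A second line of work seeks the best subset of the values of an attribute. Sorting solves this problem for two classes [8]. In general an optimal subset is cut out by a hyperplane [9], but enumerating hyperplanes takes time exponential in the number of classes. Laber, Molinaro, and Mello Pereira [10] approximate the *remaining entropy* within a constant factor, which gives no relative guarantee for the information gained. Bhatt *et al.* [11] study how much mutual information survives quantization, and find a logarithmic loss for binary inputs. Recently, Yang *et al.* [12] characterized the subgroups of largest divergence under a support constraint. They prove that the resulting selection problem is NP-hard and use a greedy heuristic.

Our tools come from approximation algorithms. We use Krivine's rounding [13], in the algorithmic form of Alon and Naor [14]. We also split a vector into dyadic levels, as Bhaskara *et al.* [15] do for quadratic ratios. The shape of the result resembles the logarithmic trade-off for the gain of a maximum cut [16], [17]. Our lower bound starts from a theorem of Raghavendra, Steurer, and Tulsiani [19], and uses the connection between expansion and higher moments developed by Barak *et al.* [21].

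## III. The Information Available to a Specialized Rule

Logarithms are natural unless a base is shown. Let $X$ take $m\ge2$ values, each with $p(x)>0$. The J-measure of a left-hand side $y$ is [1]

$$J(X;y)=p(y)\sum_x p(x|y)\ln\frac{p(x|y)}{p(x)}.$$

For right-hand sides $X_1,\dots,X_r$ we use the average $r^{-1}\sum_kJ(X_k;y)$. Up to scale, this is the weighted Kullback–Leibler measure of subgroup discovery [22]. It equals $J(X;y)$ for the pooled variable $X=(K,X_K)$, where $K$ is uniform on $\{1,\dots,r\}$ and independent of everything else. Thus it suffices to treat one variable $X$ with a large alphabet.

Let the added condition depend on a variable $Z$, such as the vector of unused attributes. Call a value $z$ with $p(y,z)>0$ a *cell*, and suppose that there are $n$ cells. Put

$$w_z=p(y,z),\qquad q_z(x)=p(x|y,z),\qquad j_z=\sum_xq_z(x)\ln\frac{q_z(x)}{p(x)}.$$

The input *table* consists of the rational numbers $p(x)$, $w_z$, and $q_z(x)$. For a set $S$ of cells, write $J(S)=J(X;y,Z\in S)$. The best possible specialization bound is

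$$B=\max_S J(S).$$

It is useful to admit randomized conditions, which retain cell $z$ with probability $f_z\in[0,1]$. Define

$$t(f)=\sum_zw_zf_z,\qquad Af(x)=\sum_zw_z\Big(\frac{q_z(x)}{p(x)}-1\Big)f_z. \tag{1}$$

Let $E_x$ denote expectation under $p(x)$, and let $h(u)=(1+u)\ln(1+u)-u$. Since $E_xAf=0$, the J-measure of this condition is

$$J(f)=t\,E_x\,h(Af/t),\qquad t=t(f), \tag{2}$$

with $J(0)=0$. This function is convex and positively homogeneous, hence subadditive. Its maximum over $[0,1]^n$ occurs at a vertex and equals $B$. Conditioning on an event of probability $t$ multiplies no probability by more than $1/t$, so

$$J(f)\le t\ln(1/t)\le\sqrt t. \tag{3}$$

The case where *nothing* is known about the condition is included by taking $Z=(X_1,\dots,X_r)$. Any condition $c$ then has J-measure $J(f)$ with $f_z=p(c|y,z)$. For sample data, there are no more cells than records. If $r=1$ and the right-hand side is binary, comparing the four subsets gives

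$$B=\max\Big\{p(x,y)\ln\frac1{p(x)},\ p(\bar x,y)\ln\frac1{p(\bar x)}\Big\}, \tag{4}$$

which is the theorem of [1]. In general there are $2^n$ subsets.

## IV. The Specialization Bound

We bound separately the rules whose left-hand side has probability between $\tau/2$ and $\tau$. The *levels* $\tau$ are the numbers $p(y),p(y)/2,p(y)/4,\dots$ that are at least $\min_zw_z$.

At each level we first set aside the least informative cells. Fix rational approximations $d_z$ with $j_z\le d_z\le2j_z$. List the cells with $w_z\le\tau$ in order of decreasing $d_z$. Let $R_\tau$ be the longest initial segment of total weight at most $4m^2\tau$. Let $D_\tau$ be the value of $d_z$ for the next cell in the list, or zero if there is none.

Next we replace the decision to retain a cell by a Euclidean vector $v_z$, with $v_z=0$ outside $R_\tau$. Formula (1) then defines a vector $Av(x)$. Put

$$\Gamma_\tau=\max\Big\{E_x\Big[\|Av(x)\|\ln\Big(1+\frac{\|Av(x)\|}{\tau}\Big)\Big]:\ \|v_z\|\le1,\ \sum_zw_z\|v_z\|^2\le\tau\Big\}. \tag{5}$$

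Our bound is

$$U=\max_\tau\ \min\big\{6\Gamma_\tau+6\tau D_\tau,\ \sqrt\tau\big\}. \tag{6}$$

**Theorem 1:** For every table, the J-measure $J_s$ of any specialization by a condition on $Z$ satisfies

$$J_s\le B\le U\le240\,\Lambda B,\qquad \Lambda=3+\log_2\min\{m,1/B\}, \tag{7}$$

where $1/0=\infty$. The number $U$ can be computed to relative error $2^{-s}$ in time polynomial in $s$ and the size of the table. A randomized polynomial-time algorithm also finds a set $S$ whose expected J-measure is $\Omega(B/\Lambda)$.

The proof is in the Appendix. The factor in (7) is $O(\log m)$ whatever the number of cells, the number of records, or the smallest probability. For $r$ binary right-hand sides it is $O(\log 2r)$.

For binary right-hand sides, one may take the smaller of $U$ and the average of the bounds (4). The result still satisfies (7), never exceeds the bound obtained from [1], and equals (4) in the setting of [1]. In a search with pruning threshold $J_{\min}$, the test $U<J_{\min}$ is safe, and it removes every branch with $240\Lambda B<J_{\min}$.

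The theorem also applies to information gain. If $p(y)=1$, the mutual information between $X$ and the indicator of $Z\in S$ is $J(S)+J(\bar S)$. Its maximum lies between $B$ and $2B$. We therefore obtain a randomized $O(\log m)$-approximation to the most informative binary split of an attribute when there are $m$ classes.

## V. Comparison with Other Bounds

Three simpler kinds of bound are available:

i) bounds that use only the separate tables of each $X_k$ against $y$;

ii) the bound $\sum_zw_zj_z$ given by subadditivity, which is $I(X;Z)$ when $p(y)=1$;

iii) the spectral bound $\max_{f\ne0}E_x(Af)^2/\sum_zw_zf_z^2$, taken over real vectors $f$. It follows from $h(u)\le u^2$, and is the squared maximal correlation when $p(y)=1$.

All three fail on the same example. Let $p(y)=1$, $s=2^d-1\ge3$, and $r=2s$. The first $s$ right-hand sides are the nonconstant parities of $d$ fair bits. The other $s$ all equal the indicator of one independent event of probability $s^{-2}$. Nothing is known about the condition, so there are $2(s+1)$ cells.

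For a condition with indicator $\varphi$ and probability $t$, a parity has J-measure at most $\operatorname{Cov}(X_k,\varphi)^2/(t\operatorname{Var}X_k)$. By Bessel's inequality these terms sum to at most 1. Each remaining right-hand side contributes at most its entropy, which is $O(s^{-2}\ln s)$. Hence $B=O(1/r)$, and Theorem 1 gives

$$U=O\big((\log r)/r\big).$$

Any bound of kind i) is at least $\frac14\ln2$, because it must remain valid when the parities are replaced by identical fair bits. Bound ii) is at least $\frac12\ln2$. Bound iii) is at least $\frac12$, as one sees by taking $f$ to be the centered indicator of the rare event. Even the smallest of the three exceeds $B$ by a factor of order at least $r$.

## VI. On the Complexity of Tighter Bounds

The Small-Set Expansion Hypothesis (SSEH) [18] asserts that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard. Given a regular graph, distinguish the case where some set containing a fraction $\delta$ of the vertices has edge expansion at most $\eta$ from the case where all such sets have expansion at least $1-\eta$.

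**Theorem 2:** Assume SSEH.

i) There is an absolute constant $c_0>0$ such that, for every sufficiently small fixed $b>0$, it is NP-hard to distinguish tables with $B\le b$ from tables with $B\ge c_0b\ln(1/b)$. This holds even when $p(y)=1$.

ii) It is NP-hard to approximate $B$ within any constant factor, even when all right-hand sides are binary and nothing is known about the added condition. Here the number of right-hand sides is part of the input.

The proof is in the Appendix. Under SSEH and P ≠ NP, part i) rules out any valid polynomial-time bound that is uniformly $o(B\ln(1/B))$ as $B\to0$. Theorem 1 therefore has the optimal dependence on $B$, up to a constant. Part ii) shows that the exactness of (4) cannot be kept efficiently for many right-hand sides, even up to a constant factor.

## VII. Conclusion

We have extended the specialization bound of [1] to many right-hand sides and to conditions on a known variable, with a logarithmic loss. Under SSEH and P ≠ NP, this loss is optimal as a function of $B$. As a function of $m$ alone, we have shown only that it cannot be constant. We have not optimized the constants, and the practical effect on a rule search remains to be measured.

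## Appendix

### Proof of Theorem 1 (Section IV)

Let $\psi(u)=|u|\ln(1+|u|)$. For a real function $g$ of $x$ and $\tau>0$, define

$$\Psi(g,\tau)=\tau E_x\psi(g/\tau)=E_x\big[|g|\ln(1+|g|/\tau)\big].$$

The objective in (5) is $\Psi(\|Av\|,\tau)$. The function $\Psi$ is even in $g$ and nonincreasing in $\tau$.

**Lemma A.1:** For nonzero $f\in[0,1]^n$ and $t=t(f)$,

$$\tfrac12\Psi(Af,t)\le J(f)\le\tfrac32\Psi(Af,t),\qquad J(f)\le E_x(Af)^2/t. \tag{8}$$

Moreover,

$$\Psi(g_1+g_2,\tau_1+\tau_2)\le\Psi(g_1,\tau_1)+\Psi(g_2,\tau_2), \tag{9}$$

and for $\lambda\ge1$,

$$\Psi(g,\tau/\lambda)\le\lambda\Psi(g,\tau),\qquad \Psi(\lambda g,\tau)\le\lambda^2\Psi(g,\tau),\qquad \Psi(g/\lambda,\tau/\lambda^2)\le\Psi(g,\tau). \tag{10}$$

*Proof:* For $u\ge0$, the integral $h(u)=\int_0^u\ln(1+s)\,ds$ lies between $\psi(u)/2$ and $\psi(u)$, because its integrand is concave and increasing. For $-1\le u\le0$, the series $h(u)=\sum_{k\ge2}|u|^k/(k(k-1))$ lies between $u^2/2$ and $u^2$, while $u^2\ln2\le\psi(u)\le u^2$. Thus $\psi/2\le h\le\min\{3\psi/2,u^2\}$, and (2) gives (8).

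Since $\psi$ is convex, $\Psi$ is jointly convex and positively homogeneous, which gives (9). Each part of (10) follows from $\ln(1+\lambda u)\le\lambda\ln(1+u)$ for $u\ge0$. ∎

**Lemma A.2:** If $\tau$ is a level and $S$ has weight $t\in(\tau/2,\tau]$, then $J(S)\le6\Gamma_\tau+6\tau D_\tau$.

*Proof:* Put $S'=S\cap R_\tau$ and $S''=S\setminus R_\tau$. By (8) and (9),

$$J(S)\le\tfrac32\Psi(A1_{S'},t/2)+\tfrac32\Psi(A1_{S''},t/2).$$

The one-dimensional vectors $v_z=1_{S'}(z)$ are feasible in (5), and $t/2>\tau/4$. Hence (10) gives $\Psi(A1_{S'},t/2)\le4\Gamma_\tau$.

If $S''$ is empty, the second term vanishes. Otherwise let $t''\le t$ be its weight. Every cell of $S''$ has weight at most $\tau$ and lies outside $R_\tau$, so it has $j_z\le D_\tau$. By (10), (8), and the subadditivity of $J$,

$$\Psi(A1_{S''},t/2)\le2\Psi(A1_{S''},t'')\le4J(S'')\le4\sum_{z\in S''}w_zj_z\le4\tau D_\tau.\qquad∎$$

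Every nonempty set of cells belongs to some level. Lemma A.2 and (3) therefore prove $B\le U$. For the other direction, we construct rules that account for the two terms of Lemma A.2.

**Lemma A.3:** Some set $S$ has $J(S)\ge\tau D_\tau$.

*Proof:* Assume $D_\tau>0$. The cells of $R_\tau$, together with the next cell in the list, have total weight greater than $4m^2\tau$. Each has $j_z\ge D_\tau/2$.

Write $u_z(x)=q_z(x)/p(x)-1$, so that $j_z=\sum_xp(x)h(u_z(x))$. For each of these cells, choose an $x$ with

$$p(x)h(u_z(x))\ge D_\tau/(2m). \tag{11}$$

Group the cells by the chosen $x$ and the sign of $u_z(x)$. One of the $2m$ groups, say $S$, has weight $t\ge2m\tau$.

The number $A1_S(x)/t$ is a weighted average of the numbers $u_z(x)$, $z\in S$. These have a common sign, and $h$ is monotone on each side of zero. Hence their average also satisfies (11). Since $h\ge0$, formula (2) gives $J(S)\ge tD_\tau/(2m)\ge\tau D_\tau$. ∎

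We next use Krivine's theorem [13], [14]. Put $\kappa=(2/\pi)\ln(1+\sqrt2)$. For any two finite families of unit vectors $a_z$ and $b_x$, there are random signs $\epsilon_z,\sigma_x\in\{-1,1\}$ such that

$$\mathbb E[\epsilon_z\sigma_x]=\kappa\langle a_z,b_x\rangle\quad\text{for all }z,x.$$

The signs can be sampled in polynomial time to any prescribed precision.

**Lemma A.4:** There is a random $f\in[-1,1]^n$, supported on $R_\tau$ and always satisfying $\sum_zw_zf_z^2\le\tau$, such that $\mathbb E\,\Psi(Af,\tau)\ge\kappa^2\Gamma_\tau$.

*Proof:* Take optimal vectors in (5). Apply Krivine's theorem to the directions of the $v_z$ and of the $Av(x)$, choosing any direction for a zero vector. Put $f_z=\|v_z\|\epsilon_z$. The constraints hold because $|f_z|=\|v_z\|$. For every $x$,

$$\mathbb E|Af(x)|\ge\mathbb E[\sigma_xAf(x)]=\kappa\|Av(x)\|.$$

Jensen's inequality and (10) give $\mathbb E\,\Psi(Af,\tau)\ge\Psi(\kappa\|Av\|,\tau)\ge\kappa^2\Gamma_\tau$. ∎

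The vector $f$ has signs, and its constraint involves $f_z^2$ instead of $f_z$. The next lemma converts it into rules.

**Lemma A.5:** Let $\ell\ge0$ be the least integer such that $R_\tau$ has weight at most $4^\ell\tau$. From any outcome $f$ of Lemma A.4 one can construct $2(\ell+1)$ vectors $f_i^\pm\in[0,1]^n$ with

$$\Psi(Af,\tau)\le6\sum_{i=0}^{\ell}\big(J(f_i^+)+J(f_i^-)\big).$$

*Proof:* For $0\le i<\ell$, let layer $i$ contain the cells with $2^{-i-1}<|f_z|\le2^{-i}$. Let layer $\ell$ contain the cells with $0<|f_z|\le2^{-\ell}$. Define $f_i^\pm$ to be $2^i|f_z|$ on the cells of layer $i$ where $f_z$ has the indicated sign, and zero elsewhere. Then

$$f=\sum_i2^{-i}(f_i^+-f_i^-).$$

Write $t_i^\pm=t(f_i^\pm)$. On a layer $i<\ell$ we have $2^{-i}|f_z|\le2f_z^2$. On the last layer, $t_\ell^++t_\ell^-\le4^\ell\tau$. Therefore

$$\sum_{i,\pm}4^{-i}t_i^\pm\le2\tau+\tau=3\tau.$$

Omitting the zero vectors and applying Lemma A.1, we obtain

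$$\begin{aligned}
\Psi(Af,\tau)&\le3\Psi(Af,3\tau)\le3\sum_{i,\pm}\Psi\big(2^{-i}Af_i^\pm,\,4^{-i}t_i^\pm\big)\\
&\le3\sum_{i,\pm}\Psi(Af_i^\pm,t_i^\pm)\le6\sum_{i,\pm}J(f_i^\pm).\qquad∎
\end{aligned}$$

Since $J(f_i^\pm)\le B$ and $12/\kappa^2<39$, Lemmas A.3–A.5 give

$$6\Gamma_\tau+6\tau D_\tau\le6\big(39(\ell+1)+1\big)B\le240(\ell+1)B. \tag{12}$$

There are two cases.

*Case i) $\tau<B^2$:* This level contributes at most $\sqrt\tau<B$ to (6).

*Case ii) $\tau\ge B^2$:* The weight of $R_\tau$ is at most $\min\{4m^2\tau,1\}$. Hence $\ell\le\lceil\log_2\min\{2m,1/B\}\rceil\le\Lambda-1$. By (12), this level contributes at most $240\Lambda B$.

This proves (7).

We turn to the computation. There are polynomially many levels. Express (5) in terms of the Gram matrix $G=(\langle v_z,v_{z'}\rangle)$, indexed by $R_\tau$. The constraints become

$$G\succeq0,\qquad G_{zz}\le1,\qquad \sum_zw_zG_{zz}\le\tau.$$

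They define a bounded convex set containing the Frobenius ball of radius $\tau/2$ about $(\tau/2)I$. Each $\|Av(x)\|^2$ is linear in $G$. The derivative of $s\mapsto\psi(\sqrt s)$ at $s=u^2$ is

$$\frac12\Big(\frac{\ln(1+u)}u+\frac1{1+u}\Big),$$

which is decreasing and lies between 0 and 1. Thus the objective is concave in $G$, with a Lipschitz constant of polynomial bit length. The ellipsoid method [23] maximizes it to additive error $2^{-s}$ in polynomial time.

If every $q_z$ equals $p$, then $U=B=0$. Otherwise Pinsker's inequality shows that each nonzero $w_zj_z$ is at least $2^{-P}$, where $P$ is polynomial in the size of the table. So the $d_z$ can be computed in polynomial time. Since $U\ge\max_zw_zj_z$, additive accuracy also yields relative accuracy.

To find a rule, carry out Lemmas A.3–A.5 at every level. Move each coordinate of each $f_i^\pm$ in turn to the better of 0 and 1. By convexity this does not decrease $J$. Return the best set $\hat S$ obtained. The level of an optimal set has $\tau\ge B^2$ by (3), and at that level the argument for (12) gives

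$$B\le6\Gamma_\tau+6\tau D_\tau\le240\Lambda\,\mathbb EJ(\hat S).$$

Working to polynomially many bits affects only the constant. This proves Theorem 1. ∎

### Proof of Theorem 2 (Section VI)

For a weighted undirected graph, let $T$ be the random walk operator and $\mu$ its stationary distribution. Inner products and norms are taken with respect to $\mu$.

We use the main theorem of [19] (see also [20]), with its noise parameter fixed at a small constant. Under SSEH there is an absolute $\rho\in(0,1)$ such that, for every integer $1/\delta\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases.

- *Yes:* Some vertex set $Q$ has $\mu(Q)=\delta$ and $\langle1_Q,T1_Q\rangle\ge\delta/2$.
- *No:* Every vertex set $F$ has $\langle1_F,T1_F\rangle\le N_\rho(\mu(F))+\gamma$.

Here $N_\rho(s)$ is the probability that two standard normal variables with correlation $\rho$ both fall below their $s$-quantile. Gaussian hypercontractivity gives $N_\rho(s)\le s^{1+\beta}$, where $\beta=(1-\rho)/(1+\rho)\in(0,1)$.

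Fix an integer $L\ge1$ and put

$$\delta=4^{-L-1},\qquad\gamma=\delta^{12},\qquad\nu=2+\beta/2.$$

The constants $C_1,\dots,C_4$ below depend only on $\beta$.

**Lemma A.6:** In the No case, every function $g$ with $\|g\|_\infty\le\delta^{-3}\|g\|_2$ satisfies $\|Tg\|_\nu\le C_1\|g\|_2$.

*Proof:* Since $|Tg|\le T|g|$, we may assume $g\ge0$ and $\|g\|_2=1$. For $1\le\lambda\le\delta^{-3}$, let

$$F=\{Tg>\lambda\}\cup\{g>\lambda/2\}.$$

Chebyshev's inequality gives $\mu(F)\le5\lambda^{-2}$. Wherever $Tg>\lambda$, we have $T(g1_F)>\lambda/2$. Applying Cauchy–Schwarz over a random edge, and using $\gamma\le\lambda^{-4}$, we get

$$\frac\lambda2\,\mu(Tg>\lambda)\le\langle1_F,T(g1_F)\rangle\le\langle1_F,T1_F\rangle^{1/2}\le\sqrt{26}\,\lambda^{-1-\beta}.$$

Thus $\mu(Tg>\lambda)\le11\lambda^{-2-\beta}$. For $\lambda>\delta^{-3}$ this probability is zero. Integration gives $\|Tg\|_\nu^\nu\le1+22\nu/\beta$. ∎

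We now construct a table with $p(y)=1$, in which $X$ is a vertex of the graph. For each $i=1,\dots,L$, with probability $4^{-i}$ let

$$Z=(i,V_1,\dots,V_{4^i}),$$

where the $V_k$ are independent with law $\mu$. Given this value of $Z$, with probability $4^i\delta$ obtain $X$ by one step of the walk from a uniformly chosen $V_k$. Otherwise draw $X$ from $\mu$. With the remaining probability $1-\sum_i4^{-i}$, let $Z$ take a dummy value and draw $X$ from $\mu$.

The law of $X$ is $\mu$, and for fixed $L$ the table has polynomial size.

For a set $S$ of cells, let $S_i$ be its set of tuples with index $i$. Let $\alpha_i$ be the probability of $S_i$ given that index. If $S$ has weight $t$, then $\alpha_i\le\min\{1,4^it\}$. For every $g$ of mean zero,

$$\langle g,A1_S\rangle=\mathbb E[g(X)1_S(Z)]=\delta\sum_{i=1}^L4^{-i}\,\mathbb E\Big[1_{S_i}\sum_{k=1}^{4^i}Tg(V_k)\Big]. \tag{13}$$

**Lemma A.7:** In the Yes case, $B\ge L\delta^2/64$.

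*Proof:* Let $S$ consist of the tuples that meet $Q$. Then $\alpha_i\le4^i\delta\le1/4$ and $t\le L\delta$. For $g=1_Q-\delta$,

$$\mathbb E[1_{S_i}Tg(V_k)]\ge\langle1_Q,T1_Q\rangle-\delta\alpha_i\ge\delta/4.$$

Hence (13) is at least $L\delta^2/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we also have $\ln E_xe^{g/8}\le\delta/64$. The variational inequality for relative entropy now gives

$$J(S)\ge\tfrac18\,\mathbb E[g(X)1_S(Z)]-t\ln E_xe^{g/8}\ge\frac{L\delta^2}{32}-\frac{L\delta^2}{64}.\qquad∎$$

**Lemma A.8:** In the No case, $B\le C_4\delta^2$.

*Proof:* Consider any $S$ with $J(S)>\delta^2$. Let $t$ be its weight, and put $g=A1_S$. By (3), $t>\delta^4$. By (8), $\|g\|_2^2\ge tJ(S)>\delta^6$. Also $g(x)=p(Z\in S|x)-t$, so $\|g\|_\infty\le1$. Thus Lemma A.6 applies.

The variables $Tg(V_k)$ are independent and identically distributed with mean zero. The Marcinkiewicz–Zygmund inequality bounds the $\nu$-norm of a sum of $N$ such variables by a constant times $\sqrt N$ times the norm of one. Hence

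$$\Big\|\sum_{k=1}^{4^i}Tg(V_k)\Big\|_\nu\le C_2\,2^i\|g\|_2.$$

Apply Hölder's inequality in (13), whose left side is $\|g\|_2^2$. With $s_i=2^i\sqrt t$, we obtain

$$\|g\|_2\le C_2\delta\sum_i2^{-i}\alpha_i^{1-1/\nu}\le C_2\delta\sqrt t\sum_i\min\{s_i^{-1},s_i^{1-2/\nu}\}\le C_3\delta\sqrt t.$$

The last sum is bounded by two geometric series, since $\nu>2$. Now (8) gives $J(S)\le C_3^2\delta^2$. Take $C_4=\max\{1,C_3^2\}$. ∎

Given a sufficiently small $b$, choose the least $L$ with $C_4\delta^2\le b$. Then $\delta^2>b/(16C_4)$ and $L\ge\log_{16}(1/b)-1$. Lemmas A.7 and A.8 prove part i).

For part ii), we convert the table into one with binary right-hand sides.

**Lemma A.9:** Given a table with $p(y)=1$ and a fixed integer $N\ge1$, one can construct in polynomial time a joint distribution of $r=mN$ binary right-hand sides whose best bound $B'$, for an unknown condition, satisfies

$$NB/6\le rB'\le6NB+6.$$

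*Proof:* Assign $N$ of the indices $k=1,\dots,r$ to each value of $X$, and write $x_k$ for the value assigned to $k$. Let $\xi$ and $\zeta$ be uniform on $[0,1)$, independent of each other and of $Z$. Set $X_k=1$ when the fractional part of $\xi+k\zeta$ is less than $q_Z(x_k)/2$, and $X_k=0$ otherwise.

Given $Z$, these variables are pairwise independent. Their unconditional means are $\pi_k=p(x_k)/2$. For each $z$, their joint value is constant on each polygon cut from the unit square by $O(r^2)$ rational lines. The joint distribution can therefore be listed in polynomial time.

Consider any condition, with indicator $\varphi$ and probability $t>0$. Put $f_z=\mathbb E[\varphi|Z=z]$ and $\eta_k=X_k-\mathbb E[X_k|Z]$. Then

$$c_k:=\operatorname{Cov}(X_k,\varphi)=\pi_kAf(x_k)+e_k,\qquad e_k=\mathbb E[\eta_k\varphi].$$

Define $\phi_k(c)=|c|\ln(1+|c|/(\pi_kt))$. Since $\pi_k\le1/2$, applying (8) to the binary variable $X_k$ shows that its J-measure lies between $\phi_k(c_k)/2$ and $3\phi_k(c_k)$. Convexity and (10) give $\phi_k(c+c')\le2\phi_k(c)+2\phi_k(c')$. Also, by (8),

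$$\frac N3J(f)\le\sum_k\phi_k\big(\pi_kAf(x_k)\big)=\frac N2\Psi(Af,t)\le NJ(f).$$

The $\eta_k$ are orthogonal and satisfy $\mathbb E\eta_k^2\le\pi_k$. Bessel's inequality gives

$$\sum_k\phi_k(e_k)\le\sum_k\frac{e_k^2}{\pi_kt}\le1.$$

The sum of the $r$ J-measures is therefore at most $6NB+6$.

Conversely, take $\varphi=1_S(Z)$ for an optimal $S$. Then every $e_k$ vanishes, and the sum is at least $NB/6$. ∎

Apply Lemma A.9 to the tables of part i) with $N=\lceil1/b\rceil$. The two cases become $rB'\le12Nb$ and $rB'\ge c_0Nb\ln(1/b)/6$. Their ratio exceeds any given constant once $b$ is small enough. This proves Theorem 2. ∎
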